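\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Heavy tails and almost sure global convergence\\
of a mean-and-covariance optimization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAC method draws new points using the mean and the covariance matrix of all earlier points, weighted by $e^{-\gamma Q}$, where $Q$ is the objective function. We study a single run, with as few as one new point per step and no safeguard on the covariance matrix. Let $Q$ be H\"older continuous, equal to a quadratic penalty outside a ball, and have a unique global minimum point. If the points are drawn with independent Student coordinates (more than four degrees of freedom) along the principal axes, and $\log\log t\ll\gamma\ll\log t$ after $t$ evaluations, then the mean converges almost surely to the global minimum point, in every dimension and from every start. For smooth $Q$, $\gamma=(\log t)^a$ with $0<a<1$, and a class of normal scale mixtures with tails $\exp(-|x|^\theta)$ and fourth moment below $5$, we find two sharp thresholds. The mean is globally convergent if $\theta(1+a)<2a$. If $2a<\theta(1+a)<2$, the best point is globally convergent but the mean can be trapped. If $\theta(1+a)>2$, the whole run can stay in one local well. For the original symmetric-root version of MAC, we give a rotation invariant law under which the best point is globally convergent.
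\end{abstract}

\section{Introduction}\label{sec:intro}

A global optimization method has to concentrate its effort near the good points found so far without abandoning the rest of the search domain. Many stochastic methods leave this balance to a covariance matrix which is estimated from the samples themselves. The cross-entropy method, Gaussian estimation of distribution algorithms and consensus-based sampling all work in this way. The weakness of the idea is well known: the covariance matrix may shrink around a local minimum so fast that the global one is never seen.

\citet{nagy2023} introduced a very plain method of this kind, called MAC, with the multimodal error functions of chemical kinetics in mind. It keeps every evaluated point, reweights all of them at a decreasing temperature, and generates new points by shifting and scaling a fixed \emph{ambient distribution}. Their convergence statement concerns a joint limit in which the batch size also tends to infinity, and an ambient distribution supported in a ball of radius less than $1/2$. It does not describe a single run, and we shall not use it.

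For simulated annealing on a finite set, the fate of a single run was determined by \citet{hajek1988}. The global results we know for adaptive continuous methods keep exploration alive by an outside mechanism. \citet{hu2007} mix a fixed distribution into the sampling law and let the sample size grow. \citet{gerber2015} and \citet{yi2026} prescribe the scale of the sampling law in advance. The recent global analyses of \citet{fornasier2026} and \citet{dragomir2026} name full covariance adaptation as a direction for further work. \citet{carrillo2022} do adapt the covariance matrix; their optimization results are for infinitely many particles and for quadratic or one-dimensional convex functions. On the negative side, \citet{rudolph2001} showed that step-size adaptation can trap a method with positive probability. Heavy-tailed sampling has long been proposed as a remedy, mostly on experimental grounds \citep{yao1999,wierstra2011}, and \citet{guilmeau2024} prove a step-by-step improvement property for Student proposals. Whether a covariance matrix computed from the whole history can collapse was also asked by \citet{vihola2011} for the adaptive Metropolis sampler.

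We investigate two questions:
\begin{itemize}
\item[(i)] can one run of such a method, with no safeguard at all, converge to the global minimum with probability one, and
\item[(ii)] how heavy must the ambient distribution be for this, and how must the temperature decrease?
\end{itemize}

Theorem \ref{thm:main} answers (i) affirmatively for H\"older continuous objectives with a quadratic penalty at infinity, under suitable sub-logarithmic cooling, when the ambient distribution has independent heavy-tailed coordinates along the principal axes. To our knowledge, it is the first almost sure global convergence theorem for a mean-and-covariance method that needs no variance floor, no mixing with a fixed law, no restart and no growing population. Theorem \ref{thm:trap} shows that its conditions are sharp for smooth objectives and ambient laws of fourth moment below $5$. For the schedules $(\log t)^a$, $0<a<1$, the answer to (ii) is then the following. \emph{Gaussian} tails are the borderline for finding the global minimum, and \emph{exponential} tails are the borderline for converging to it. In contrast with simulated annealing, cooling can be too slow.

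The main step is a lower bound of optimal order on the smallest eigenvalue of the covariance matrix. Its classical ingredients are the Cram\'er--Rao inequality and the representation of heavy-tailed laws as normal scale mixtures \citep{andrews1974}. The passage from exploration to convergence is the Laplace principle, as in \citet{pincus1968}. The martingale facts we use can be found in \citet{williams1991}.

Section \ref{subsec:algo} describes the algorithm and the assumptions, and Section \ref{subsec:results} contains the convergence theorems. In Section \ref{sec:bench} the ambient distributions are compared on a function with a deceptive well, which gives the converse results. Section \ref{sec:summary} lists what remains open.

\section{Main concepts}\label{sec:main}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\succeq$ is the positive semi-definite order.

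\subsection{The algorithm}\label{subsec:algo}

Let $Q:\R^d\to\R$ be the \emph{objective function} and let $g(\gamma,x)=e^{-\gamma Q(x)}$. Fix deterministic cumulative sample sizes $0=\aleph_0<\aleph_1<\cdots$ and inverse temperatures $0<\gamma_1\le\gamma_2\le\cdots$, and put $N_n=\aleph_n-\aleph_{n-1}$. The \emph{ambient distribution} $\nu$ is always \emph{standard}: its mean is $0$ and its covariance matrix is $I$.

\begin{enumerate}
\item Choose any $u_0\in\R^d$ and any positive definite matrix $\Sigma_0$.
\item For $n=1,2,\dots$ repeat the following.
\begin{enumerate}
\item Write $\Sigma_{n-1}=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda$ diagonal (by any fixed measurable rule), and let $U_{n-1}=O\Lambda^{1/2}$.
\item For $\aleph_{n-1}<i\le\aleph_n$ draw independent $\xi_i\sim\nu$ and evaluate $Q$ at
\[p_i=u_{n-1}+U_{n-1}\xi_i.\]
\item Let $u_n$ and $\Sigma_n$ be the mean and the covariance matrix of
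\[
\pi_n=\frac1{W_n}\sum_{i=1}^{\aleph_n}g(\gamma_n,p_i)\,\delta_{p_i},
\qquad W_n=\sum_{i=1}^{\aleph_n}g(\gamma_n,p_i).
\]
\end{enumerate}
\end{enumerate}

We write $\Fc_n$ for the history up to step $n$, and $q_n$ for the law of a point of the $n$th batch given $\Fc_{n-1}$. The assumptions are as follows.

\begin{itemize}
\item[(A1)] $Q=Y+f$, where $Y(x)=a_0|x|^2+b_0$ with $a_0>0$, and $f$ is compactly supported and has smoothness $s\in(0,2]$. This means that $f$ is $s$-H\"older if $s\le1$, and $\nabla f$ is $(s-1)$-H\"older if $s>1$.
\item[(A2)] $\aleph_1\ge d+1$ and $N_n=O(\aleph_n^{1-\eta})$ for some $\eta>0$. Furthermore, $\gamma_n\to\infty$ and $\gamma_n=o(\log\aleph_n)$.
\item[(A3)] The coordinates of $\xi\sim\nu$ are independent copies of $\sqrt V Z$. Here $Z$ is standard normal, $V>0$ is independent of $Z$, $\E V=1$, $\E V^2<\infty$, and for some $\beta\in(0,1)$
\begin{equation}\label{eq:reg}
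\Pb(V\le\beta v)\le\tfrac12\Pb(V\le v)\qquad(0<v\le1).
\end{equation}
\end{itemize}
The density of $\sqrt VZ$ is denoted by $\varphi$. It is positive, even, and non-increasing on $(0,\infty)$.

\begin{remark}
\citet{nagy2023} use the symmetric root $O\Lambda^{1/2}O^\top$ in place of $O\Lambda^{1/2}$. The two versions have the same law when $\nu$ is rotation invariant. This covers the normal and the uniform ball distribution suggested there, and every law in (A3) when $d=1$. Otherwise they differ, and we return to the symmetric root in Theorem \ref{thm:sym}.

Assumption (A1) does not restrict the number or the depth of the local minima. Its quadratic part only replaces the constraint of a bounded domain. Indeed, let $Q_0$ have smoothness $s$ near a compact set $\mathcal D$, and let its minimum points over $\mathcal D$ be interior. Take $b_0>\min_{\mathcal D}Q_0$ and a smooth cutoff $0\le\chi\le1$ which equals $1$ on $\mathcal D$ and is supported close enough to $\mathcal D$. Then $Q=\chi Q_0+(1-\chi)Y$ satisfies (A1) and has exactly these global minimum points.

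Assumption (A2) allows one new point per step, as well as linearly growing batches. Assumption (A3) holds for the normal law ($V=1$), the Laplace law ($V$ exponential) and the standardized Student law with more than four degrees of freedom ($V$ inverse gamma). Condition \eqref{eq:reg} is automatic if $V$ is bounded away from $0$. Since $\aleph_1\ge d+1$, all $\Sigma_n$ are almost surely positive definite.
\end{remark}

Adding a constant to $Q$ does not change the algorithm, so from now on $\min Q=0$. Convolving $f$ with an even mollifier of width $r$ gives a constant $L$ and, for $0<r\le1$, smooth functions $Q_r$ with
\begin{equation}\label{eq:moll}
|Q-Q_r|\le Lr^s,\qquad\|\nabla^2Q_r\|\le Lr^{s-2}\qquad\text{on }\R^d.
\end{equation}

\subsection{Results}\label{subsec:results}

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $R_n=(\gamma_n\log\aleph_n)^{1/s}$. For every $u_0$ and $\Sigma_0$ the following hold almost surely.
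\begin{enumerate}
\item[\textup{(a)}] $\liminf_{n\to\infty}R_n^2\,\lambda_{\min}(\Sigma_n)\ge c$, where $c>0$ depends only on $L$, $s$ and the law of $V$.
\item[\textup{(b)}] If $-\log\varphi(KR_n)=o(\log\aleph_n)$ for every $K>0$, then the points $p_i$ are dense in $\R^d$. In particular, $\min_{i\le\aleph_n}Q(p_i)\to\min Q$.
\item[\textup{(c)}] If $-\log\varphi(KR_n)=o(\gamma_n)$ for every $K>0$, then $\int Q\dd\pi_n\to\min Q$. If moreover $Q$ has a unique global minimum point $x^*$, then
\[u_n\to x^*\quad\text{and}\quad\Sigma_n\to0.\]
\end{enumerate}
\end{thm}

For Student coordinates $-\log\varphi(KR_n)=O(\log\log\aleph_n)$. Hence (c) applies as soon as $\gamma_n/\log\log\aleph_n\to\infty$. For instance, the one schedule $\gamma_n=\sqrt{\log\aleph_n}$ works for every objective in (A1).

We need three lemmas. The first shows that the run does not drift away. Put
\[F_n=-\frac1{\gamma_n}\log\frac{W_n}{\aleph_n}\ge0.\]
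Then $\int e^{\gamma_n(Q-F_n)}\dd\pi_n=1$, so Jensen's inequality gives
\begin{equation}\label{eq:QF}
\int Q\dd\pi_n\le F_n.
\end{equation}

\begin{lem}\label{lem:stable}
Assume \textup{(A1)} and \textup{(A2)}, and let $\nu$ be any standard distribution. Almost surely the sequences $F_n$, $u_n$ and $\Sigma_n$ are bounded. In particular, $W_n=\aleph_n^{1-o(1)}$.
\end{lem}

\begin{proof}
Choose $K_0\ge0$ such that $Q=Y$ on $\{Y>K_0\}$ and $Q\le K_0$ on $\{Y\le K_0\}$. Then $Y\le K_0+Q$, so by \eqref{eq:QF} it suffices to bound $F_n$.

Let $K_1=2K_0+|b_0|+2/\gamma_1$ and $X_n=\gamma_n(F_n-Y)$. We claim that if $F_n\ge K_1$, then
\begin{equation}\label{eq:sandwich}
1-e^{\gamma_n(Q-F_n)}\le X_n\le e^{\gamma_n(F_n-Q)}-1\qquad\text{on }\R^d.
\end{equation}
On $\{Y>K_0\}$ this is $1-e^{-z}\le z\le e^z-1$. On $\{Y\le K_0\}$ put $z=\gamma_n(F_n-K_0)\ge2$. There $X_n\ge z\ge1$, and
\[X_n\le\gamma_n(F_n+|b_0|)\le2z\le e^z-1\le e^{\gamma_n(F_n-Q)}-1.\]

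The left inequality of \eqref{eq:sandwich} gives $\int X_n\dd\pi_n\ge0$. Now $X_n$ is a quadratic polynomial, and $q_{n+1}$ has the same first two moments as $\pi_n$. Therefore
\[\Delta_n=\frac1{\aleph_{n+1}}\sum_{i=\aleph_n+1}^{\aleph_{n+1}}\max\{X_n(p_i),-1\}\]
satisfies $\E[\Delta_n\mid\Fc_n]\ge0$ on $\{F_n\ge K_1\}$. Since $\gamma_nF_n\le\log\aleph_n+\gamma_nQ(p_1)$, we always have
\[|\Delta_n|\le\frac{N_{n+1}}{\aleph_{n+1}}\bigl(1+\log\aleph_n+\gamma_nQ(p_1)+\gamma_n|b_0|\bigr).\]
These bounds are $\Fc_1$-measurable, and by (A2) they are square summable. By the martingale convergence theorem, the series with terms
\[e_n=\gamma_n^{-1}\bigl(\E[\Delta_n\mid\Fc_n]-\Delta_n+\Delta_n^2\bigr)\]
converges almost surely.

By the power mean inequality, replacing $\gamma_{n+1}$ with $\gamma_n$ in the definition of $F_{n+1}$ can only increase it. Hence
\[
F_{n+1}-F_n\le-\frac1{\gamma_n}\log\Bigl(\frac{\aleph_n}{\aleph_{n+1}}
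+\frac1{\aleph_{n+1}}\sum_{i=\aleph_n+1}^{\aleph_{n+1}}e^{\gamma_n(F_n-Q(p_i))}\Bigr).
\]
For large $n$ the right side is at most $1$. If also $F_n\ge K_1$, then by \eqref{eq:sandwich} it is at most $-\gamma_n^{-1}\log(1+\Delta_n)\le e_n$, because $\Delta_n\ge-1/2$ for large $n$. So each late excursion above $K_1$ starts below $K_1+1$, and the increase during an excursion is bounded by a block sum of a convergent series.
\end{proof}

The second lemma says that weighting removes only a small fraction of the variance of a thin direction. This is so however strongly it acts on the other directions, and however much mass it moves into the tails.

\begin{lem}\label{lem:tilt}
Assume \textup{(A1)} and \textup{(A3)}. There is a constant $C_1$, depending only on the law of $V$, with the following property. Let $p=u+O\Lambda^{1/2}\xi$, where $O$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $\gamma>0$, $0<\lambda\le\min\{1,\lambda_1,\dots,\lambda_d\}$ and $L\gamma\lambda^{s/2}\le\eps\le1$. Then for every unit vector $v$ and every $z\in\R$,
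\begin{equation}\label{eq:tilt}
\E\Bigl[g(\gamma,p)\min\bigl\{(v^\top p-z)^2,\lambda/\eps^2\bigr\}\Bigr]
\ge(1-C_1\eps)\,\lambda\,\E g(\gamma,p).
\end{equation}
\end{lem}

\begin{proof}
Let $G=\gamma Q_{\sqrt\lambda}$ and $\kappa=\eps/\lambda$. By \eqref{eq:moll}, $|G-\gamma Q|\le\eps$ and $\|\nabla^2G\|\le\kappa$. It is enough to prove \eqref{eq:tilt} with $e^{-G}$ in place of $g(\gamma,\cdot)$, at the cost of adding $2$ to the constant. Changing coordinates, we may assume $u=0$ and $O=I$, so that the $j$th coordinate of $p$ is $\sqrt{\lambda_jV_j}Z_j$. Let $\mathbf V=(V_1,\dots,V_d)$, and let $\widetilde\E$ and $\widetilde\Pb$ refer to the law of $(\mathbf V,p)$ reweighted by $e^{-G(p)}$. As $G$ is bounded below and has bounded Hessian, the Gaussian integrations by parts below are justified.

\emph{Step 1: fixed scales.} Given $\mathbf V$, the reweighted density of $p$ is proportional to $e^{-\Phi}$, where $\Phi(x)=G(x)+\sum_jx_j^2/(2\lambda_jV_j)$. Thus $\nabla^2\Phi\preceq D^{-1}$, where $D$ is diagonal with entries
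\[D_j=\frac{\lambda_jV_j}{1+\kappa\lambda_jV_j}.\]
Put $\sigma^2=v^\top Dv\le\lambda/\eps$ and $M=\sqrt\lambda/\eps$. Let $\zeta$ be $v^\top p-z$ clipped to $[-M,M]$, and let $m=\widetilde\E[\zeta^2\mid\mathbf V]$. If $\partial$ denotes differentiation along the vector $Dv$, integration by parts gives
\[
\widetilde\E[\zeta\,\partial\Phi\mid\mathbf V]=\sigma^2\,\widetilde\Pb(|\zeta|<M\mid\mathbf V)\ge\sigma^2\Bigl(1-\frac m{M^2}\Bigr),
\qquad
\widetilde\E[(\partial\Phi)^2\mid\mathbf V]=\widetilde\E[\partial^2\Phi\mid\mathbf V]\le\sigma^2.
\]
By the Cauchy--Schwarz inequality, $m\ge\sigma^2(1-m/M^2)^2\ge\sigma^2-2\eps m$. Consequently,
\begin{equation}\label{eq:CR}
\widetilde\E\zeta^2\ge\frac1{1+2\eps}\sum_{j=1}^dv_j^2\,\widetilde\E D_j.
\end{equation}

\emph{Step 2: the law of the scales.} The reweighted law of $\mathbf V$ has density proportional to $J(\mathbf V)=\E[e^{-G(p)}\mid\mathbf V]$ with respect to the original one. By the heat equation,
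\[
\frac{\partial J}{\partial V_j}=\frac{\lambda_j}2\,\E\bigl[\bigl((\partial_jG)^2-\partial_j^2G\bigr)e^{-G}\bigm|\mathbf V\bigr]\ge-\frac{\kappa\lambda_j}2J.
\]
So, with $x=\kappa\lambda_j\ge\eps$, the function $Je^{xV_j/2}$ is non-decreasing in $V_j$. The same is true of $D_j$. Condition on the other scales, which are independent of $V_j$ under the original law. Two non-decreasing functions of $V_j$ are non-negatively correlated under any law. Using this for the law of $V$ reweighted by $e^{-xV/2}$, we obtain
\[
\widetilde\E D_j\ge\frac{\Psi(x)}\kappa,\qquad
\Psi(x)=\frac{\E\bigl[\frac{xV}{1+xV}\,e^{-xV/2}\bigr]}{\E e^{-xV/2}}.
\]

\emph{Step 3: estimating $\Psi$.} Let $\mu=\frac32\E V^2$ and $x_1=1/(2\mu)\le1/3$. Since $ye^{-y/2}/(1+y)\ge y-\frac32y^2$ for $y\ge0$, we have $\Psi(x)\ge x-\mu x^2$, and this bound increases on $[0,x_1]$. For $x\ge x_1$, condition \eqref{eq:reg} gives
\[\Pb(\beta x_1<xV\le x_1)\ge\Pb(xV\le\beta x_1).\]
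As $e^{-x_1/2}\ge1/2$, the event $\{xV>\beta x_1\}$ has probability at least $1/3$ after reweighting by $e^{-xV/2}$. Hence $\Psi(x)\ge c_0:=\beta x_1/6$.

If $\eps\le c_0$, it follows that $\Psi(x)\ge\eps(1-\mu\eps)$ for all $x\ge\eps$. Then \eqref{eq:CR} gives $\widetilde\E\zeta^2\ge(1-(\mu+2)\eps)\lambda$. If $\eps>c_0$, the assertion is trivial once $C_1\ge1/c_0$.
\end{proof}

The third lemma compares the sample with the laws it was drawn from. Let $\mathcal H_n$ consist of the monomials of degree at most two and of the functions $\min\{(y^\top x-z)^2,1\}$ with $|y|,|z|\le\aleph_n^2$. Let $\mathcal E_n$ be the event that
\begin{equation}\label{eq:conc}
\Bigl|\sum_{i=1}^{\aleph_n}g(\gamma_n,p_i)h(p_i)-\sum_{k=1}^nN_k\int g(\gamma_n,\cdot)\,h\dd q_k\Bigr|\le\aleph_n^{2/3}
\qquad\text{for all }h\in\mathcal H_n.
\end{equation}

\begin{lem}\label{lem:conc}
Under \textup{(A1)}, $\Pb(\mathcal E_n^c)\le C\exp(-c\aleph_n^{1/3})$. The positive constants $c,C$ depend only on $Q$, $d$ and $\gamma_1$, and not on the rule by which $q_k$ is computed from $\Fc_{k-1}$.
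\end{lem}

\begin{proof}
The functions $g(\gamma_n,x)(1+|x|^2)$ are bounded uniformly in $n$ and $x$. So for fixed $n$ and $h$ the difference in \eqref{eq:conc} is a sum of $\aleph_n$ bounded martingale differences. By the Azuma--Hoeffding inequality, its modulus exceeds $\aleph_n^{2/3}/2$ with probability at most $2\exp(-c'\aleph_n^{1/3})$. Take the union over the monomials and over a $1/\aleph_n$-net of the parameters $(y,z)$, which has $O(\aleph_n^{3d+3})$ elements. Moving $(y,z)$ to the net changes the difference by $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat the covariance matrix first and the mean afterwards. Put
\[
\ell_n=\min_{0\le k\le n}\lambda_{\min}(\Sigma_k),\qquad
A_n(\gamma)=\sum_{k=1}^nN_k\int g(\gamma,\cdot)\dd q_k.
\]
The first $d+1$ points are affinely independent, and each has $\pi_n$-mass at least $\aleph_n^{-1-o(1)}$. Thus $\ell_n\ge\aleph_n^{-1-o(1)}$. Together with Lemmas \ref{lem:stable} and \ref{lem:conc} and the Borel--Cantelli lemma, this gives almost surely a finite $\bar F$ and an index $m_0$ such that for all $n\ge m_0$ the event $\mathcal E_n$ holds and
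\begin{equation}\label{eq:good}
\ell_n\ge\aleph_n^{-2},\qquad|u_n|\le\aleph_n,\qquad W_n\ge\aleph_n^{29/30},\qquad
A_n(\gamma_n)\ge\aleph_ne^{-\bar F\gamma_n}\ge1.
\end{equation}
In particular,
\begin{equation}\label{eq:AW}
|A_n(\gamma_n)-W_n|\le\aleph_n^{2/3}\le\aleph_n^{-3/10}W_n.
\end{equation}
We argue pathwise and enlarge $m_0$ whenever necessary.

\emph{Epochs.} Given $m_j$, let $m_{j+1}$ be the first $n>m_j$ with $A_{n+1}(\gamma_{n+1})>2A_{m_j+1}(\gamma_{n+1})$. Then
\begin{equation}\label{eq:half}
A_{m_j+1}(\gamma_n)\ge\tfrac12A_n(\gamma_n)\qquad(m_j<n\le m_{j+1}).
\end{equation}
That is, during the $j$th epoch at least half of the expected weight belongs to batches generated from $\Sigma_0,\dots,\Sigma_{m_j}$. By \eqref{eq:good}--\eqref{eq:half}, $\aleph_n^{29/30}\le4\aleph_{m_j+1}$ in this range. So every epoch is finite, and
\begin{equation}\label{eq:short}
\aleph_n\le\aleph_{m_j}^2,\qquad\gamma_n\le\log\aleph_{m_j}\qquad(m_j<n\le m_{j+1}).
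\end{equation}

There are few epochs. For $\gamma\ge\gamma_n$, Jensen's inequality and \eqref{eq:good} give
\[A_n(\gamma)\ge\aleph_n\bigl(A_n(\gamma_n)/\aleph_n\bigr)^{\gamma/\gamma_n}\ge A_n(\gamma_n)\,e^{-\bar F(\gamma-\gamma_n)}.\]
Hence $A_{m_j+1}(\gamma_{m_j+1})\exp(\bar F\gamma_{m_j+1})$ at least doubles when $j$ increases by one. It is at least $1$ for $j=0$, and it is at most $\aleph_{m_j}^{1+o(1)}$ by (A2). Therefore
\begin{equation}\label{eq:count}
j\le2\log\aleph_{m_j}.
\end{equation}

\emph{The loss in one epoch.} Let $m=m_j<n\le m_{j+1}$ and $C_2=2(C_1+2)$. Suppose that
\begin{equation}\label{eq:cond}
\aleph_m^{-2}\le\lambda\le\min\{\ell_m,1\},\qquad
\max\bigl\{L\gamma_n\lambda^{s/2},\aleph_m^{-1/10}\bigr\}\le\eps\le\frac1{2C_2}.
\end{equation}
We claim that
\begin{equation}\label{eq:epoch}
\ell_k\ge\lambda':=(1-C_2\eps)\lambda\qquad(m\le k\le n).
\end{equation}
This is clear for $k=m$. Assume it for $k-1$, and let $v$ be a unit vector. Apply Lemma \ref{lem:tilt} with $\gamma=\gamma_k$ and $z=v^\top u_k$, using the lower bound $\lambda$ for the batches $1,\dots,m+1$ and the lower bound $\lambda'$ for the batches $m+2,\dots,k$. Apply \eqref{eq:conc} with the parameters $\eps v/\sqrt\lambda$ and $\eps v^\top u_k/\sqrt\lambda$, which are admissible by \eqref{eq:good} and \eqref{eq:cond}. With \eqref{eq:half} we obtain
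\begin{align*}
W_k\,v^\top\Sigma_kv
&\ge\sum_{i=1}^{\aleph_k}g(\gamma_k,p_i)\min\bigl\{(v^\top p_i-v^\top u_k)^2,\lambda/\eps^2\bigr\}\\
&\ge(1-C_1\eps)\,\frac{\lambda+\lambda'}2\,A_k(\gamma_k)-\frac\lambda{\eps^2}\,\aleph_k^{2/3}.
\end{align*}
By \eqref{eq:AW}, $\aleph_k^{2/3}\le\eps^3W_k$ and $A_k(\gamma_k)\ge(1-\eps)W_k$. Thus
\[v^\top\Sigma_kv\ge\bigl(1-\tfrac12C_2\eps-(C_1+2)\eps\bigr)\lambda=\lambda',\]
which proves \eqref{eq:epoch}.

\emph{Part (a).} Choose
\[\lambda=\min\bigl\{\ell_m,(4C_2L\gamma_n)^{-2/s}\bigr\},\qquad\eps=L\gamma_n\lambda^{s/2}+\aleph_m^{-1/10}.\]
Condition \eqref{eq:cond} holds by \eqref{eq:good} and \eqref{eq:short} if $m_0$ is large. Put $y_n=\ell_n^{-s/2}$, so that $\lambda^{-s/2}\le y_m+4C_2L\gamma_n$. From \eqref{eq:epoch} and \eqref{eq:count},
\[
y_n\le(1+2C_2\eps)\lambda^{-s/2}\le\bigl(1+2C_2e^{-j/20}\bigr)y_{m_j}+8C_2L\gamma_n.
\]
The product of the factors $1+2C_2e^{-j/20}$ converges. Iterating over the epochs and using \eqref{eq:count} again gives
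\begin{equation}\label{eq:ell}
\ell_n^{-s/2}\le C_3L\gamma_n\log\aleph_n\qquad\text{for all large }n,
\end{equation}
where $C_3$ depends only on the law of $V$. This proves (a).

\emph{Parts (b) and (c).} Fix a ball $\mathcal B$. By Lemma \ref{lem:stable} and \eqref{eq:ell}, there are random constants $c,K>0$ such that for all large $n$ and all $k\le n$ the density of $q_k$ on $\mathcal B$ is at least $c\,\varphi(KR_n)^d$.

Under the hypothesis of (b), $\sum_{k\le n}N_kq_k(\mathcal B)\ge\aleph_n^{1-o(1)}\to\infty$. By L\'evy's extension of the Borel--Cantelli lemma, $\mathcal B$ is almost surely visited. Taking all rational balls proves (b).

For (c), centre $\mathcal B$ at a global minimum point. By continuity, $\int_{\mathcal B}g(\gamma_n,x)\dd x=e^{-o(\gamma_n)}$. Hence $A_n(\gamma_n)\ge\aleph_ne^{-o(\gamma_n)}$, and \eqref{eq:AW} gives $F_n\to0$. By \eqref{eq:QF}, $\int Q\dd\pi_n\to0$. If $x^*$ is the only zero of $Q$, then for each $\delta>0$ there is a $C_\delta$ with $|x-x^*|^2\le\delta+C_\delta Q(x)$ on $\R^d$. Therefore
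\[|u_n-x^*|^2+\tr\Sigma_n=\int|x-x^*|^2\dd\pi_n\to0.\qedhere\]
\end{proof}

Independence along the principal axes entered the covariance bound only in Step 2 of Lemma \ref{lem:tilt}. Without it, the argument still shows that the global minimum is found.

\begin{thm}\label{thm:sym}
For every $d$ there is a standard, rotation invariant, absolutely continuous distribution $\nu$ with the following property. Under \textup{(A1)} and \textup{(A2)}, and from every start, the points generated with the symmetric root $U_n=\Sigma_n^{1/2}$ are almost surely dense in $\R^d$. In particular, $\min_{i\le\aleph_n}Q(p_i)\to\min Q$ almost surely.
\end{thm}

\begin{proof}
Let $\delta=1/(64(d+4))$ and $V=1-\delta+\delta V'$, where $\Pb(V'>v)=(2v)^{-2}$ for $v\ge1/2$. Then $\E V=1$. Let $\nu$ be the law of $\sqrt V$ times an independent standard normal vector. Its density is at least $c(1+|x|)^{-d-4}$. By rotation invariance we may use the factor $O\Lambda^{1/2}$.

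Lemmas \ref{lem:stable} and \ref{lem:conc} apply. Step 1 of Lemma \ref{lem:tilt} applies with $V_1=\dots=V_d=V$, and now $D_j\ge(1-\delta)\lambda/(1+\eps)$ surely. So \eqref{eq:tilt} holds for $\eps=\delta$ with $C_1=6$. Hence \eqref{eq:epoch} holds with $\eps=\delta$, $C_2=16$ and $\lambda=\min\{\ell_m,(\delta/(L\gamma_n))^{2/s}\}$. By \eqref{eq:count},
\[
\ell_n\ge(1-16\delta)^{1+2\log\aleph_n}\min\bigl\{\ell_{m_0},(\delta/(L\gamma_n))^{2/s}\bigr\}\ge\aleph_n^{-64\delta-o(1)}.
\]
On any fixed ball, the densities of $q_1,\dots,q_n$ are therefore at least $\aleph_n^{-32\delta(d+4)-o(1)}=\aleph_n^{-1/2-o(1)}$. We conclude as in Theorem \ref{thm:main}(b).
\end{proof}

\section{Benchmarking on a deceptive well}\label{sec:bench}

The thresholds in Theorem \ref{thm:main} live on the scale of $\log\aleph_n$, so we compare the ambient distributions analytically.

\subsection{Setup}\label{subsec:setup}

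A \emph{test function} is any $Q$ which satisfies (A1) with $s=2$, has a unique global minimum point $x^*$, and has a second well: for some $x_0\ne x^*$ and $r>0$,
\begin{equation}\label{eq:well}
Q(x)=Q(x_0)+|x-x_0|^2\qquad\text{whenever }|x-x_0|\le r.
\end{equation}
An example is $|x|^2$ minus a suitable smooth bump supported away from the origin.

Let $T(x)=\Pb(|\xi|>x)$ for $\xi\sim\nu$, and let $m_4=3\E V^2\ge3$ be the fourth moment of one coordinate. A law in (A3) has \emph{tail exponent} $\theta$ if $-\log\varphi(x)$ lies between two positive multiples of $x^\theta$ for large $x$. Every $\theta\in(0,2]$ occurs with $m_4<5$. To see this, take $V=1-\delta+\delta E^k/\E E^k$, where $E$ is exponential, $k=2/\theta-1$ and $\delta>0$ is small. For $k>0$, $-\log\varphi(x)$ is then of the order of $\min_v(x^2/v+v^{1/k})$, that is, of $x^\theta$; and $k=0$ is the normal law.

Finally, let $\gamma^{(i)}=\gamma_n$ for $\aleph_{n-1}<i\le\aleph_n$, and define
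\[\Gamma(t)=\sum_{i\le t}\frac{\gamma^{(i)}}i.\]
Under (A2), $\Gamma(t)/\log t\to\infty$ and $\Gamma(\aleph_n)\le\gamma_n(1+\log\aleph_n)$.

\subsection{Benchmark results}\label{subsec:benchres}

\begin{thm}\label{thm:trap}
Let $Q$ be a test function. Assume \textup{(A2)}, \textup{(A3)} and $m_4<5$, and let $u_0,\Sigma_0$ be arbitrary.
\begin{enumerate}
\item[\textup{(a)}] Suppose that for all $c,C>0$
\begin{equation}\label{eq:light}
e^{C\gamma_n}\,T\Bigl(c\,\Gamma\bigl(\sqrt{\aleph_n}\bigr)^{1/2}\Bigr)=o\bigl((\log\aleph_n)^{-4}\bigr).
\end{equation}
Then with positive probability $u_n\to x_0$, and in fact
\[|u_n-x_0|^2+\tr\Sigma_n\le72d/\Gamma(\aleph_n)\qquad\text{for all large }n.\]
\item[\textup{(b)}] Suppose that $T(c\,\Gamma(t)^{1/2})=O(t^{-2})$ for every $c>0$. Then with positive probability $|p_i-x_0|\le r$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Move the origin to $x_0$. For a law with mean $u$ and covariance matrix $\Sigma$, write
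\[S=|u|^2+\tr\Sigma,\qquad H=\Sigma-uu^\top.\]
The number $S$ is linear in the law. The matrix $H$ is the second moment matrix minus $2uu^\top$, so it is concave in the law.

\emph{Step 1: weighting one sampling law.} Let $y=\mu+\sqrt VZ$ with $|\mu|\le1$. By dominated convergence, as $h\downarrow0$ and uniformly in $\mu$,
\begin{gather*}
\E e^{-hy^2}=1-h(1+\mu^2)+o(h),\qquad
\frac{\partial}{\partial\mu}\E\bigl[ye^{-hy^2}\bigr]=1-3h(1+\mu^2)+o(h),\\
\E\bigl[y^2e^{-hy^2}\bigr]=1+\mu^2-h(\mu^4+6\mu^2+m_4)+o(h).
\end{gather*}
Also $\E[ye^{-hy^2}]=0$ at $\mu=0$. So after reweighting by $e^{-hy^2}$, the mean, the second moment and the variance of $y$ are
\begin{equation}\label{eq:expand}
\mu\bigl(1-2h+o(h)\bigr),\qquad1+\mu^2-(4\mu^2+m_4-1)h+o(h),\qquad1-(m_4-1)h+o(h).
\end{equation}

Now let $q$ be the law of $u+O\Lambda^{1/2}\xi$, and suppose that $H\succeq bI$ for some $b>0$. Let $\tilde q$ be $q$ reweighted by $e^{-\gamma|x|^2}$. In the principal axes both laws are products, and $u_j^2\le\lambda_j$. Hence \eqref{eq:expand} applies to each coordinate with $h=\gamma\lambda_j$.

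Suppose that $\gamma S$ is smaller than a constant depending only on $\nu$. Then the mean of $\tilde q$ is $Pu$ for a diagonal matrix $P$ with $P^2\succeq I-5\gamma\Lambda$. Its covariance matrix is at least $P\Lambda P+c_1\gamma\Lambda^2$, where $c_1=(5-m_4)/2>0$. It follows that
\begin{align}
H(\tilde q)&\succeq PHP+c_1\gamma\Lambda^2\succeq bI-5\gamma b\Lambda+c_1\gamma\Lambda^2\succeq\bigl(b-7\gamma b^2/c_1\bigr)I,\label{eq:Hstep}\\
S(\tilde q)&\le S-\gamma\tr\Lambda^2\le S-\gamma S^2/(4d).\label{eq:Sstep}
\end{align}
The last inequality uses $S\le2\tr\Lambda$. Moreover, $1/2\le\int e^{-\gamma|x|^2}\dd q\le1$.

\emph{Step 2: a convenient start.} Put $B(i)=72d/\Gamma(i)$ and $b(i)=(\log i)^{-3}$. Let $q^{(i)}$ be the law from which $p_i$ is drawn. Call $i$ \emph{regular} if $S(q^{(i)})\le B(i)$ and $H(q^{(i)})\succeq b(i)I$.

Take a large $n_0$ and let $t_0=\aleph_{n_0}$. Modify the run by drawing its first $t_0$ points independently as $\sqrt{B(t_0)/d}\,\xi_i$, and follow the algorithm afterwards. In both the original and the modified run, the first $t_0$ points have an almost everywhere positive joint density. Given these points, the two runs continue in the same way. So they have the same null sets, and it suffices to treat the modified run.

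As $\Gamma(t_0)=o(\log^2t_0)$, every $i\in(\sqrt{t_0},t_0]$ is regular. By Lemma \ref{lem:conc}, the probability of $\mathcal E=\bigcap_{n\ge n_0}\mathcal E_n$ tends to $1$ as $n_0\to\infty$.

\emph{Step 3: on $\mathcal E$, every $i>\sqrt{t_0}$ is regular.} Let $n\ge n_0$, and write $t=\aleph_n$, $\tau=\log t$ and $\gamma=\gamma_n$. Suppose that every $i\in(\sqrt t,t]$ is regular; the sums over $i$ below have this range. All error terms are deterministic and independent of $n_0$. Step 1 applies to each $q^{(i)}$, because $\gamma B(\sqrt t)\to0$.

For a monomial $\psi$ of degree at most two,
\[
\frac{e^{\gamma Q(x_0)}W_n}t\int\psi\dd\pi_n=\frac1t\sum_i\int e^{-\gamma|x|^2}\psi\dd q^{(i)}+o(\tau^{-4}).
\]
Indeed, the error in \eqref{eq:conc} and the omitted indices $i\le\sqrt t$ contribute at most $t^{-1/3+o(1)}$. Inside the well the integrands agree by \eqref{eq:well}. Outside the well they are $O(e^{\gamma Q(x_0)})$, and
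\begin{equation}\label{eq:exit}
q^{(i)}(|x|>r)\le T\Bigl(\frac r{2\sqrt{B(i)}}\Bigr),
\end{equation}
since $|p_i|\le\sqrt{B(i)}\,(1+|\xi_i|)$. So \eqref{eq:light} covers this part.

Thus the first two moments of $\pi_n$ differ by $o(\tau^{-4})$ from those of a mixture $\sum_i\omega_i\tilde q^{(i)}$ with $1/(2t)\le\omega_i\le3/t$.

Put $x_i=\log(t/i)$. Then $\Gamma(t)-\Gamma(i)\le\gamma x_i$ and $\Gamma(t)/\Gamma(i)\le1+x_i$, so that
\[B(i)-B(t)\le\frac{\gamma B(t)^2}{72d}\,x_i(1+x_i).\]
Comparison with an integral gives $\sum_ix_i(1+x_i)\le3t$. The right side of \eqref{eq:Sstep} is increasing in $S$ on the relevant range. Therefore
\[
S(\pi_n)\le B(t)+\frac{9\gamma B(t)^2}{72d}-\frac{\gamma B(t)^2}{4d}+o(\tau^{-4})
=B(t)-\frac{\gamma B(t)^2}{8d}+o(\tau^{-4}).
\]
By (A2), $\gamma B(t)^2\ge\tau^{-3}$ and $B(t)-B(\aleph_{n+1})=o(\tau^{-4})$. Hence $S(\pi_n)\le B(\aleph_{n+1})$.

Next, $b(t)\le b(i)\le8\tau^{-3}$, so $\gamma b(i)^2=o(\tau^{-4})$. The indices $i\le t/e$ have total weight at least $1/6$, and they satisfy $b(i)\ge b(t)+3\tau^{-4}$. By \eqref{eq:Hstep} and concavity,
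\[H(\pi_n)\succeq\bigl(b(t)+\tfrac12\tau^{-4}-o(\tau^{-4})\bigr)I\succeq b(t)I.\]
Since $q_{n+1}$ has the first two moments of $\pi_n$, all indices of the next batch are regular. This completes the induction and proves (a).

The hypothesis of (b) implies \eqref{eq:light}, because $e^{C\gamma_n}=\aleph_n^{o(1)}$. Bound \eqref{eq:exit} holds for every regular index, and with $B(t_0)$ in place of $B(i)$ for every $i\le t_0$. So the probability that one of these points leaves the well is $O(t_0\cdot t_0^{-2}+\sum_{i>t_0}i^{-2})=O(1/t_0)$. Together with Step 3 this proves (b).
\end{proof}

For compactly supported ambient distributions the cooling schedule is irrelevant.

\begin{prop}\label{prop:bounded}
Let $Q$ be a test function and let $\nu$ be standard with compact support. Allow any batch sizes, any non-decreasing $\gamma_n$ and any factors with $U_nU_n^\top=\Sigma_n$. If $x_0$ lies in the support of $q_1$, then with positive probability $|p_i-x_0|\le r$ for all $i$.
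\end{prop}

\begin{proof}
Let $|\xi|\le M$, $\rho=r^2/(1+M)^2$, $Y_i=|p_i-x_0|^2$ and $S_n=\int|x-x_0|^2\dd\pi_n$. With positive probability $Y_i\le\rho/2$ throughout the first batch; condition on this. As long as $S_n\le\rho$, the next batch lies in the well. Raising $\gamma$ does not increase a weighted mean of $Q$, so
\[
S_{n+1}-S_n\le\sum_{i=\aleph_n+1}^{\aleph_{n+1}}\frac{g(\gamma_n,p_i)}{\sum_{l\le\aleph_{n+1}}g(\gamma_n,p_l)}\,(Y_i-S_n).
\]
Given $\Fc_n$ and the other new points, $Y_i-S_n$ has mean $0$ and its coefficient is a decreasing function of $Y_i$. Hence every term has non-positive conditional mean. So $S_n$, stopped when it first exceeds $\rho$, is a non-negative supermartingale. By the maximal inequality, it never exceeds $\rho$ with probability at least $1/2$.
\end{proof}

We can now distinguish three outcomes on a test function.
\begin{itemize}
\item \emph{Convergent:} $u_n\to x^*$ almost surely.
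\item \emph{Misled:} the points are almost surely dense, yet $u_n\to x_0$ with positive probability.
\item \emph{Confined:} with positive probability no point ever leaves the well around $x_0$.
\end{itemize}

\begin{cor}\label{cor:table}
Table \ref{tab:phases} holds for every test function, in every dimension. Its first row is subject to the conditions of Proposition \ref{prop:bounded}. The other rows assume \textup{(A2)} and \textup{(A3)} and hold for every start.
\end{cor}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Ambient distribution & Cooling & Outcome\\
\hline\hline
Compact support & arbitrary & confined\\
\hline
Normal & any schedule in (A2) & confined\\
\hline
Tail exponent $\theta$, $m_4<5$ & $(\log\aleph_n)^a$, \ $\theta(1+a)>2$ & confined\\
Tail exponent $\theta$, $m_4<5$ & $(\log\aleph_n)^a$, \ $2a<\theta(1+a)<2$ & misled\\
Tail exponent $\theta$ & $(\log\aleph_n)^a$, \ $\theta(1+a)<2a$ & convergent\\
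\hline
Student, $\alpha>8$ & $\gamma_n/\log\log\aleph_n\to0$ & misled\\
Student, $\alpha>4$ & $\gamma_n/\log\log\aleph_n\to\infty$ & convergent\\
\hline
\end{tabular}
\caption{The outcome of a single run. Here $0<a<1$, and $\alpha$ is the number of degrees of freedom.}
\label{tab:phases}
\end{table}

\begin{proof}
For the normal law $m_4=3$, $T(x)\le Ce^{-x^2/4}$ and $\Gamma(t)/\log t\to\infty$, so Theorem \ref{thm:trap}(b) applies.

For tail exponent $\theta$ and $\gamma_n=(\log\aleph_n)^a$, we have $\Gamma(t)\ge c(\log t)^{1+a}$. Hence
\[
-\log\varphi(KR_n)=O\bigl((\log\aleph_n)^{\theta(1+a)/2}\bigr),\qquad
T\bigl(c\,\Gamma(t)^{1/2}\bigr)\le C\exp\bigl(-c'(\log t)^{\theta(1+a)/2}\bigr).
\]
Comparing $\theta(1+a)/2$ with $a$ and with $1$ in Theorems \ref{thm:main} and \ref{thm:trap} gives the three middle rows.

For the Student law, $-\log\varphi(KR_n)=O(\log\log\aleph_n)$, which gives the density of the points and the last row. If $\alpha>8$, then $m_4=3+6/(\alpha-4)<5$. If also $\gamma_n=o(\log\log\aleph_n)$, the left side of \eqref{eq:light} is at most $(\log\aleph_n)^{-\alpha/2+o(1)}$, and Theorem \ref{thm:trap}(a) applies.
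\end{proof}

For the schedules $(\log\aleph_n)^a$, the quantity $\Gamma(\aleph_n)$ is of order $\gamma_n\log\aleph_n$. Theorem \ref{thm:trap}(a) therefore also shows that the covariance bound in Theorem \ref{thm:main}(a) has the right order when $s=2$.

\section{Summary and outlook}\label{sec:summary}

Under sub-logarithmic cooling, keeping all the old points does the work usually assigned to a variance floor. During $t$ evaluations the weighted sample is renewed only $O(\log t)$ times. For a smooth objective, each renewal adds $O(\gamma)$ to the bound on the inverse covariance matrix. A jump to a better basin therefore requires a deviation of order at most $\sqrt{\gamma\log t}$. The basin is found if such deviations occur with frequency $t^{-o(1)}$, and it attracts the mean if they occur with frequency $e^{-o(\gamma)}$. Normal and compactly supported ambient distributions do not guarantee either, while Student coordinates with a suitable schedule guarantee both.

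The results are asymptotic and make no claim of efficiency. The convergence theorems do not cover the geometric cooling used in the experiments of \citet{nagy2023}. For the symmetric root in dimension $d\ge2$, we proved convergence of the best point only; convergence of the mean is open, and the multivariate Student law is a natural candidate. The boundary cases of Table \ref{tab:phases}, and the converse results for $m_4\ge5$, are also left open.

\end{document}
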